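\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prp}{Property}[section]

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\TrN}{\mathrm{Tr}_N}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}

\title{On Free Convolution over the Diagonal at Bounded Block Size:\\ An Operator-Valued Extension of the Kadison--Singer Theorem}
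\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupled spherical integrals average over block-diagonal matrices with $L$ orthogonal ($\beta=1$) or unitary ($\beta=2$) blocks of size $N$. For fixed $L$ and large $N$, such rotations produce freeness with amalgamation over the diagonal. We prove that, if the rotations are chosen rather than sampled, the required block size does not depend on $L$. Given a self-adjoint polynomial, any $L$ and any constant contractions, there are rotations for which the largest eigenvalue of the polynomial exceeds its free value by at most $CN^{-\beta/2}\log N$, where $C$ depends on the polynomial alone. For $N$ large in terms of the polynomial and $\epsilon$, the whole spectrum can be placed within $\epsilon$ of the free spectrum. These results follow from a finite-$N$ inequality for the operator-valued R-transform. They give two-sided pavings by block-diagonal projections whose constant is optimal as $N\uparrow\infty$, and they imply the Kadison--Singer theorem. They also equip every connected finite graph of bounded degree with a connection of bounded rank whose spectrum lies within $\epsilon$ of that of the universal cover.
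\end{abstract}

\noindent\textbf{MSC:} Primary 46L54, 60B20; secondary 15A42, 05C50.\\
\textbf{Keywords:} R-transform, operator-valued free probability, strong convergence, paving, spherical integral.

\section{Introduction}\label{sec:intro}
Let $Z$ be a self-adjoint matrix with $L\times L$ blocks of size $N\times N$. We call $U=\diag\{U_1,\ldots,U_L\}$ a \emph{block rotation} if its blocks are orthogonal ($\beta=1$) or unitary ($\beta=2$). The rank-one coupled spherical integral is
\begin{align}
\int\exp\left\{N x^\dagger U^\dagger ZUx\right\}\mathrm dU,
\label{eq:coupled}
\end{align}
where $\mathrm dU$ is the Haar measure on block rotations and the $l$th block of the vector $x$ has squared length $\theta_l$. Bohnacker and M\"uller \cite{BM} computed its exponent for fixed $L$, small $\theta_l$ and $N\uparrow\infty$, when $Z$ has an R-cyclic limit. The exponent is an integral of the R-transform $R_Z$ with values in the diagonal $L\times L$ matrices. The case $L=1$ is due to Guionnet and Ma\"ida \cite{GM}. Since \eqref{eq:coupled} is a Laplace transform of $U^\dagger ZU$, their formula expresses the additivity of R-transforms for
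\begin{align}
H=U_1^\dagger Z_1U_1+\ldots+U_r^\dagger Z_rU_r,
\label{eq:sum}
\end{align}
where, from now on, $U_1,\ldots,U_r$ denote different block rotations. In the free limit, additivity also locates the spectrum. The matrix $W^{-1}+\sum_jR_{Z_j}(W)$ dominates the sum for every positive diagonal $W$, and this bound is sharp. Formulas of this kind go back to Lehner \cite{Leh}.

A system with many coupled components has large $L$, and one would like to know how large $N$ must then be. Two kinds of answer are available.

The first kind concerns random matrices. Strong convergence \cite{HT,CM} excludes outliers for every polynomial when $L$ is fixed. Its quantitative versions \cite{BBvH,BC2}, and their derandomization \cite{WLZ}, have errors that grow with the ambient dimension. For Haar-distributed rotations some restriction is unavoidable. Take $\beta=2$ and $A=\I_L\otimes e_1e_1^\dagger$. The free value of $\|AU^\dagger AUA\|$ is at most $4/N$. However, each block has norm above $1/2$ with probability $2^{1-N}$, so the free prediction fails with high probability once $L\gg2^N$.

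The second kind comes from interlacing polynomials, and does not depend on $L$. It includes the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS2}. Interlacing attains the exact free value for one extreme eigenvalue in special situations, such as sums with $L=1$ \cite{MSS4,MSSff} and coverings and additive products of graphs \cite{HPS,MO}. For pavings it does not reach the free value \cite{LRav}, and simultaneous bounds lose a constant factor \cite{RS}. Leake and Ryder \cite{LR} asked for root bounds for the multivariate finite free convolution, which is the expected characteristic polynomial of \eqref{eq:sum}. They showed that the most natural R-transform inequality for it is false.

In this paper we obtain the free value for all polynomials, with an error that tends to zero with $N$ and does not depend on $L$. The rotations are chosen as functions of the given matrices and polynomials. The contributions are the following.
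\begin{itemize}
\item An R-transform inequality for \eqref{eq:sum} at finite $N$, for arbitrary $L$, arbitrary self-adjoint $Z_j$ and every positive argument $W$. Matrix coefficients are allowed if their size is small in terms of $N$.
\item For any finite family of self-adjoint polynomials in block rotations and constant contractions, a choice of rotations that bounds all largest eigenvalues by their free values plus $O(N^{-\beta/2}\log N)$, uniformly in $L$. For large $N$, inner spectral gaps and the moments of each block are controlled as well.
\item Simultaneous two-sided paving of centered self-adjoint contractions by $n$ block-diagonal projections. The constant tends to $2\sqrt{n-1}/n$ as $N\uparrow\infty$, and this value is optimal.
\item Connections on connected finite graphs with no spectrum at distance more than $\epsilon$ from that of the universal cover. Their rank depends only on $\epsilon$ and the maximal degree.
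\end{itemize}

The proof starts from a count that is visible in \cite{BM}. There, the resolvent enters only through its $L$ block traces, which are fixed by $L$ multipliers. A block rotation has of the order of $LN^2$ parameters. We can therefore move it in nearly every direction while all these traces stay fixed to first order. To second order, such a motion does almost as well as Brownian motion on the group does in the free limit.

Several ingredients are borrowed. Resolvent barriers come from \cite{BSS,MSS2}. Counting constraints against free variables is the method of Beck and Fiala \cite{BF}, and Gaussian steps in the remaining subspace are standard in discrepancy theory \cite{BDG,RR,PV}. Deterministic interpolation from a free model to a matrix is used in \cite{WLZ}. Walks steered by potentials of Lehner's type were also announced in 2026 for Weaver's signing problem, with a constant-factor loss. We recall preprints of Ezeunala and Jiang and of Kathuria to this effect, but have not been able to consult them. We therefore claim no priority for proving the Kadison--Singer theorem without interlacing. Our contribution is the sharp comparison with the free model.

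Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} collects the facts from operator-valued free probability that we need, and Section~\ref{sec:proofs} contains the proofs.

\section{Statement of the Main Results}\label{sec:results}
Write $M_n$ for the complex $n\times n$ matrices, $\mathcal D_L\subset M_L$ for the diagonal ones, $\tr$ for the unnormalized trace and $\|\cdot\|$ for the operator norm. The notation $X\succ0$ means that $X$ is positive and invertible. We omit tensor factors equal to the identity.

We work in $M_k\otimes M_L\otimes M_N$, where the first factor carries matrix coefficients. Block rotations act trivially on it. Put $\cB=M_k\otimes\mathcal D_L$. The expectation $\cE$ onto $\cB$ deletes the off-diagonal blocks and applies the normalized trace $\TrN=\mathrm{id}\otimes\frac1N\tr$ to the last factor. Block rotations commute with $\cB$, and conjugation by them preserves $\cE$. The constant matrices may be complex for both values of $\beta$.

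\begin{definition}\label{def:R}
Let $Z\in M_k\otimes M_L\otimes M_N$ be self-adjoint and let $W\in\cB$ with $W\succ0$. By Property~\ref{prp:R}, there is a unique self-adjoint $S\in\cB$ with $S\succ Z$ and $\cE[(S-Z)^{-1}]=W$. The R-transform of $Z$ is $R_Z(W)=S-W^{-1}$.
\end{definition}
For $k=1$ this is the empirical R-transform of \cite{BM}.

\begin{definition}\label{def:free}
Let $(\mathcal M,\varphi)$ be a von Neumann algebra with a faithful normal tracial state. Assume that it contains $M_N$ as a unital subalgebra, together with Haar unitaries $u_{jl}$, $j\geq0$, $1\leq l\leq L$, which are $*$-free from each other and from $M_N$. The \emph{free block rotations} are $u_j=\diag\{u_{j1},\ldots,u_{jL}\}$. The map $\cE$ extends to $M_k\otimes M_L\otimes\mathcal M$, with $\varphi$ in place of the normalized trace.
\end{definition}

For a self-adjoint operator, $\lmax$ is the maximum of the spectrum. Our error terms are
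\begin{align}
\delta_k=\begin{cases}9k^{3/2}N^{-1/2},&\beta=1,\\ 4k^2N^{-1},&\beta=2,\end{cases}
\qquad\qquad
\eta_k=2\delta_k\left(3+\log\frac1{\delta_k}\right).
\label{eq:delta}
\end{align}

\begin{theorem}[R-transform inequality for any number of blocks]\label{thm:sum}
Assume $\delta_k<1/2$. Let $L,r\geq1$ and let $Z_1,\ldots,Z_r\in M_k\otimes M_L\otimes M_N$ be self-adjoint.
\begin{enumerate}
\item[(1)] For every $W\in\cB$ with $W\succ0$ there are block rotations $U_1,\ldots,U_r$ such that
\begin{align}
\sum_{j=1}^rU_j^\dagger Z_jU_j\preceq\sum_{j=1}^rR_{Z_j}(W)+(1+r\eta_k)W^{-1}.
\label{eq:Rineq}
\end{align}
\item[(2)] Let $h=\sum_ju_j^\dagger Z_ju_j$. There are block rotations $U_1,\ldots,U_r$ such that
\begin{align}
\lmax\Big(\sum_{j=1}^rU_j^\dagger Z_jU_j\Big)\leq\lmax(h)+2r\eta_k\|h\|.
\end{align}
\end{enumerate}
\end{theorem}
Neither R-cyclicity nor smallness of $W$ is assumed. The matrix coefficients allow us to pass from sums to polynomials. By a \emph{polynomial} we mean a non-commutative polynomial with matrix coefficients in finitely many variables and their adjoints.

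\begin{theorem}[Largest eigenvalues of polynomials]\label{thm:poly}
Let $P_1,\ldots,P_m$ be self-adjoint polynomials in $d+q$ variables. There is a constant $C$, depending only on these polynomials, with the following property. For all $N\geq2$, all $L\geq1$ and all contractions $A_1,\ldots,A_q\in M_L\otimes M_N$, there are block rotations $U=(U_1,\ldots,U_d)$ such that
\begin{align}
\lmax\big(P_i(U,A)\big)\leq\lmax\big(P_i(u,A)\big)+C\,\frac{\log N}{N^{\beta/2}},\qquad i=1,\ldots,m,
\end{align}
where $u=(u_1,\ldots,u_d)$.
\end{theorem}

\begin{theorem}[Spectrum and operator-valued moments]\label{thm:spec}
For every self-adjoint polynomial $P$ in $d+q$ variables and every $\epsilon>0$, there is $N_0=N_0(P,\epsilon)$ with the following property. For all $N\geq N_0$, all $L\geq1$ and all contractions $A_1,\ldots,A_q\in M_L\otimes M_N$, there are block rotations $U=(U_1,\ldots,U_d)$ such that
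\begin{align}
\spec\,P(U,A)\subset\spec\,P(u,A)+[-\epsilon,\epsilon]
\quad\text{and}\quad
\big\|\cE[P(U,A)]-\cE[P(u,A)]\big\|\leq\epsilon .
\end{align}
\end{theorem}
The second estimate is in operator norm, so it holds in each of the $L$ blocks.

Our first application is to paving. A \emph{block partition} is a family of projections $Q_1,\ldots,Q_n\in\mathcal D_L\otimes M_N$ whose sum is the identity.

\begin{corollary}[Block paving with the optimal constant]\label{cor:paving}
Let $n\geq3$.
\begin{enumerate}
\item[(1)] Assume that $n$ divides $N$ and that $\delta_{2nq}<1/2$. For every $L$ and all self-adjoint contractions $Z_1,\ldots,Z_q\in M_L\otimes M_N$ with $\cE[Z_i]=0$, there is a block partition, real if $\beta=1$, such that
\begin{align}
\|Q_aZ_iQ_a\|\leq\frac{2\sqrt{n-1}}n+2\sqrt n\,\eta_{2nq}\qquad\text{for all }a,i.
\end{align}
\item[(2)] For every $N$ and $\epsilon>0$, there are $L$ and a self-adjoint contraction $Z\in M_L\otimes M_N$ with $\cE[Z]=0$ such that every block partition into $n$ parts has $\max_a\|Q_aZQ_a\|\geq2\sqrt{n-1}/n-\epsilon$.
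\end{enumerate}
\end{corollary}
The same constant appears in the work of Popa and Vaes \cite{PoV} on singular maximal abelian subalgebras of II$_1$ factors.

Corollary~\ref{cor:paving} contains the Kadison--Singer theorem \cite{MSS2} in its paving form. Let $A\in M_L$ be a self-adjoint contraction with zero diagonal. Choose $n$ and then $N$, in terms of $\epsilon$ only, so that part (1) gives $\|Q_1(A\otimes\I_N)Q_1\|\leq\epsilon$. The proof gives projections of rank $N/n$ in every block, so we can pick a unit vector $\xi_l$ in the range of the $l$th block of $Q_1$. The isometry $J:e_l\mapsto e_l\otimes\xi_l$ satisfies $\|J^\dagger(A\otimes\I_N)J\|\leq\epsilon$. Rounding each $\xi_l$ to a fixed $\epsilon$-net of the unit sphere changes $J$ by at most $\epsilon$. Now group the indices $l$ by their rounded vector. The principal submatrix of $A$ on each group has norm at most $3\epsilon$, and the number of groups depends only on $\epsilon$.

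The second application concerns graphs. A \emph{connection of rank $N$} assigns orthogonal ($\beta=1$) or unitary ($\beta=2$) $N\times N$ matrices $O_{xy}=O_{yx}^\dagger$ to the ordered pairs of adjacent vertices. Its adjacency matrix has the block $O_{xy}$ at each such pair and zero blocks elsewhere.

\begin{corollary}[Connections of bounded rank]\label{cor:graph}
For all $d\geq1$ and $\epsilon>0$ there is $N_0(d,\epsilon)$ such that the following holds for $N\geq N_0$. Every connected finite simple graph of maximal degree at most $d$ has a connection of rank $N$ whose adjacency matrix has all its eigenvalues within $\epsilon$ of the spectrum of the universal covering tree.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:graph}]
Let the $L$ blocks be the vertices. Orient the edges and split them greedily into $2d-1$ matchings. Let $b_j\in M_L$ be the $0$--$1$ matrix of the oriented edges in the $j$th matching, and put $A_j=b_j\otimes\I_N$. For $P=\sum_j(U_jA_j+A_j^\dagger U_j^\dagger)$, the matrix $P(U,A)$ is the adjacency matrix of a connection.

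In $P(u,A)$, distinct edges carry distinct free Haar unitaries. Since $\varphi$ is faithful, the spectrum can be computed in the regular representation of the free group. There $P(u,A)$ is the adjacency operator of a covering graph. This graph has no cycles, because a non-backtracking walk spells a non-trivial reduced word. It is thus a disjoint union of copies of the universal cover, and Theorem~\ref{thm:spec} applies.
\end{proof}
For a fixed graph and $N\uparrow\infty$, this follows from \cite{CM}; see \cite{BC1} for permutations. The exact bound on the largest eigenvalue alone is due to Hall, Puder and Sawin \cite{HPS}. Corollary~\ref{cor:graph} covers both ends of the spectrum and all gaps, uniformly in the graph.

Finally, we record a further obstacle to an approach through expected characteristic polynomials. For real stable polynomials of degree at most $\gamma_i$ in the $i$th variable, Leake and Ryder put $(f\boxplus g)(x)=\sum_{\mu\leq\gamma}\partial^\mu f(x)\,\partial^{\gamma-\mu}g(0)$. They let $\mathrm{Ab}(f)$ be the set of real $x$ such that $f(x+y)\neq0$ whenever all entries of $y$ are positive. Besides the inequality that they refute, they propose \cite[Conjecture 3.5]{LR}
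\begin{align}
\mathrm{Ab}(f\boxplus g_1\boxplus g_2)+\mathrm{Ab}(f)\supseteq\mathrm{Ab}(f\boxplus g_1)+\mathrm{Ab}(f\boxplus g_2).
\label{eq:LR}
\end{align}
\begin{proposition}\label{prop:LR}
The inclusion \eqref{eq:LR} fails for $\gamma=(2,2)$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:LR}]
The polynomials $f=xy(xy-4)$, $g_1=(x^2-3)y^2$ and $g_2=x^2(y^2-3)$ are real stable, and
\begin{align*}
f\boxplus g_1=4xy\big((x-3/x)y-4\big),\qquad f\boxplus g_1\boxplus g_2=16\big((x^2-3)(y^2-3)-4xy\big).
\end{align*}
The first formula gives $(3.2,1.77)\in\mathrm{Ab}(f\boxplus g_1)$. By symmetry, the right side of \eqref{eq:LR} contains $(4.97,4.97)$. The two sets on the left are convex \cite[Proposition 3.2]{LR} and invariant under exchanging the coordinates. Their polynomials vanish at $(3,3)$ and $(2,2)$, respectively. Hence every point on the left has coordinate sum at least $6+4=10$.
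\end{proof}

Our theorems assert the existence of good rotations. They give only one inclusion between the spectra, and we do not know whether the rates in \eqref{eq:delta} are optimal. The proof uses infinitesimal rotations. It therefore does not cover permutation blocks, and it does not determine the best paving constant for $N=1$.

\section{Preliminaries}\label{sec:prelim}
The properties in this section are standard or follow quickly from known results. They are proved in Section~\ref{sec:proofs} for completeness.

\subsection{Operator-Valued Stieltjes transform at finite $N$}
\begin{prp}[Inversion on the positive cone]\label{prp:R}
Let $Z\in M_k\otimes M_L\otimes M_N$ be self-adjoint. The map $S\mapsto\cE[(S-Z)^{-1}]$ is a bijection from $\{S\in\cB:S\succ Z\}$ onto $\{W\in\cB:W\succ0\}$.
\end{prp}

\subsection{Operator-Valued R-transform and the free model}
\begin{prp}[Freeness over the diagonal]\label{prp:free}
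Let $\mathcal J$ be a set of indices, and let $\mathcal N\subset\mathcal M$ be a unital $*$-subalgebra that is free from the family $(u_{jl})_{j\in\mathcal J,\,l\leq L}$. Then the algebras $u_j^\dagger(M_k\otimes M_L\otimes\mathcal N)u_j$, $j\in\mathcal J$, are free over $\cB$ with respect to $\cE$.
\end{prp}

We use two published results. Both hold in a von Neumann algebra with a faithful normal tracial state, for the trace-preserving conditional expectation $\cE$ onto a unital von Neumann subalgebra $\cB$.

The first is Voiculescu's subordination theorem \cite{Voi}. Let $x$ and $y$ be self-adjoint and free over $\cB$. Let $\cE_x$ be the trace-preserving conditional expectation onto the von Neumann algebra generated by $\cB$ and $x$. For every $b\in\cB$ with $\mathrm{Im}\,b\succ0$ there is $\omega(b)\in\cB$ with $\mathrm{Im}\,\omega(b)\succ0$ and
\begin{align}
\cE_x\big[(b-x-y)^{-1}\big]=(\omega(b)-x)^{-1}.
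\label{eq:subord}
\end{align}

The second is Junge's operator-valued form of Voiculescu's inequality \cite{Jun}. If $x_1,\ldots,x_n$ are self-adjoint and free over $\cB$, and $\cE[x_i]=0$ for all $i$, then
\begin{align}
\Big\|\sum_ix_i\Big\|\leq\max_i\|x_i\|+2\Big\|\sum_i\cE[x_i^2]\Big\|^{1/2}.
\label{eq:junge}
\end{align}

\begin{prp}[Additivity on the real domain]\label{prp:add}
Let $Z_1,\ldots,Z_r$ and $h$ be as in Theorem~\ref{thm:sum}. Let $S\in\cB$ satisfy $S\succ h$, and put $W=\cE[(S-h)^{-1}]$. Then
\begin{align}
S=W^{-1}+\sum_{j=1}^rR_{Z_j}(W)\qquad\text{and}\qquad W^{-1}\preceq\|S-h\|\,\I .
\end{align}
\end{prp}

\subsection{Linearization}
The following device is due to Pisier \cite{Pis} and Lehner \cite{Leh}; see also \cite{BC2}.
\begin{prp}[Reduction to degree one]\label{prp:lin}
For every self-adjoint polynomial $P$ there are a self-adjoint polynomial $\Lambda$ of degree at most one and a constant $c_P$ such that
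\begin{align}
\lmax(P(g))-\lmax(P(g'))\leq c_P\max\big\{0,\ \lmax(\Lambda(g))-\lmax(\Lambda(g'))\big\}
\end{align}
for any two tuples $g,g'$ of unitary operators, which may act on different Hilbert spaces.
\end{prp}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Property~\ref{prp:R}]
Fix $W\succ0$. On the convex set $\{S\in\cB:S\succ Z\}$, the function
\begin{align*}
S\mapsto\tr\big((S-Z)W\big)-\log\det(S-Z)
\end{align*}
is strictly convex. It tends to infinity when an eigenvalue of $S-Z$ tends to $0$ or to $\infty$. It therefore has exactly one critical point. The critical point equation is $\cE[(S-Z)^{-1}]=W$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:free}]
Take $X_1,\ldots,X_n\in M_k\otimes M_L\otimes\mathcal N$ with $\cE[X_i]=0$, and indices with $j_i\neq j_{i+1}$. Every entry of $\prod_iu_{j_i}^\dagger X_iu_{j_i}$ is a sum of words
\begin{align*}
\big(u_{j_1l_0}^\dagger x_1u_{j_1l_1}\big)\big(u_{j_2l_1}^\dagger x_2u_{j_2l_2}\big)\cdots\big(u_{j_nl_{n-1}}^\dagger x_nu_{j_nl_n}\big),
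\end{align*}
where $x_i\in\mathcal N$, and $\varphi(x_i)=0$ if $l_{i-1}=l_i$. If $l_{i-1}\neq l_i$, split $x_i$ into a centered element and a scalar. The scalar stands between two different Haar unitaries. Each resulting word is thus an alternating product of centered elements of free algebras, and $\varphi$ vanishes on it.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:add}]
Put $x_j=u_j^\dagger Z_ju_j$. By Property~\ref{prp:free}, we can apply \eqref{eq:subord} to $x_j$ and $h-x_j$ with $b=S+\mathrm i\epsilon$. As $\epsilon\downarrow0$, the left side converges in norm to a positive invertible operator. Hence $\omega(b)$ converges to some $S_j\in\cB$ with $S_j\succ x_j$ and
\begin{align*}
\cE_{x_j}\big[(S-h)^{-1}\big]=(S_j-x_j)^{-1}.
\end{align*}
Conjugating by $u_j$ and applying $\cE$ gives $S_j\succ Z_j$ and $\cE[(S_j-Z_j)^{-1}]=W$. Thus $S_j=R_{Z_j}(W)+W^{-1}$. Moreover,
\begin{align*}
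\cE\big[x_j(S-h)^{-1}\big]=\cE\big[x_j(S_j-x_j)^{-1}\big]=S_jW-\I=R_{Z_j}(W)\,W.
\end{align*}
The sum of the left sides over $j$ is $SW-\I$, which proves the identity. The bound on $W^{-1}$ follows from $(S-h)^{-1}\succeq\|S-h\|^{-1}\I$.
\end{proof}

\begin{proof}[Proof of Property~\ref{prp:lin}]
Suppose that $P$ has degree $n\geq2$. Let $v$ be the column of all reduced words of length at most $\lceil n/2\rceil$ in the variables and their inverses, and let $\nu$ be their number. On unitary tuples we have $v^\dagger v=\nu$ and $P=v^\dagger bv$ for a constant matrix $b$. We may replace $b$ by its self-adjoint part. For $Q=(b+\|b\|)^{1/2}v$ we get $Q^\dagger Q=P+\nu\|b\|$, and therefore
\begin{align*}
\lmax(P(g))=\lmax(P'(g))^2-\nu\|b\|,\qquad P'=\begin{bmatrix}0&Q\\Q^\dagger&0\end{bmatrix}.
\end{align*}
Here $0\leq\lmax(P'(g))\leq(2\nu\|b\|)^{1/2}$, and squaring is increasing and Lipschitz on this interval. Since $P'$ has smaller degree than $P$, induction finishes the proof.
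\end{proof}

We turn to Theorem~\ref{thm:sum}. Until the end of its proof, write $\delta=\delta_k<1/2$ and $\eta=\eta_k$. Let $\mathfrak k$ be the real vector space of $N\times N$ matrices that are real skew-symmetric ($\beta=1$) or skew-Hermitian ($\beta=2$). The first lemma provides a random direction that obeys a bounded number of linear constraints per block and is nearly isotropic on average.

\begin{lemma}[Constrained directions]\label{lem:noise}
Let $\cI$ be a finite non-empty set. For each $e\in\cI$, let $\tau_e>0$, let $C_e\in M_{2k}$ with $C_e\succ0$, and let $\Phi_e\in M_{2k}\otimes M_N$ satisfy $\Phi_e\succeq0$ and $\TrN[\Phi_e]\preceq C_e$. Let $\mathfrak W\subset\mathfrak k^{\cI}$ be a real subspace of codimension at most $4k^2|\cI|$. Then there are independent centered Gaussian vectors $K\in\mathfrak W$ and $K'\in\mathfrak k^{\cI}$ with the following properties.
\begin{enumerate}
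\item[(1)] The components of $\hat K=K+K'$ are independent, and $\E[\hat K_e^\dagger\Phi_e\hat K_e]\preceq\tau_eC_e\otimes\I_N$.
\item[(2)] We have $\E[K_e^\dagger K_e]=\tau_e(\I_N-\Delta_e)$, where $0\preceq\Delta_e\preceq\gamma_e\I_N$ and $\sum_e\gamma_e\leq\delta|\cI|$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Give $\mathfrak k$ the inner product $\frac{\beta N}2\tr(X^\dagger X')$. We first find, for each $e$, a subspace $\mathfrak k_e\subset\mathfrak k$ whose standard Gaussian $X$ satisfies
\begin{align}
\omega^2\,\E[X^\dagger\Phi_eX]\preceq C_e\otimes\I_N,\qquad(1-\gamma_0)\I_N\preceq\omega^2\,\E[X^\dagger X]\preceq\I_N,
\label{eq:base}
\end{align}
for suitable constants $0<\omega\leq1$ and $\gamma_0\geq0$.

For $\beta=2$, the standard Gaussian on $\mathfrak k$ satisfies $\E[X^\dagger TX]=\TrN[T]\otimes\I_N$ for every $T$. We take $\mathfrak k_e=\mathfrak k$, $\omega=1$ and $\gamma_0=0$.

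For $\beta=1$, the entries above the diagonal have variance $1/N$, and the standard Gaussian on $\mathfrak k$ satisfies
\begin{align}
\E[X^\dagger TX]=\TrN[T]\otimes\I_N-\tfrac1NT^{\mathsf t},
\label{eq:transpose}
\end{align}
where $\mathsf t$ transposes each $N\times N$ block. We must control the last term. Put $T=C_e^{-1/2}\Phi_eC_e^{-1/2}$, so that $\TrN[T]\preceq\I$ and $\tr\,T\leq2kN$. Let $\vartheta=2\sqrt{k/N}$, and split $T=T_1+T_2$ into its spectral parts above and below $\vartheta N$. The rank of $T_1$ is at most $2k/\vartheta$. Each vector in its range has $2k$ components in $\mathbb C^N$. The real and imaginary parts of all these components span a subspace of $\mathbb R^N$ of dimension at most $8k^2/\vartheta$. Let $p$ be the projection onto this subspace, so that $T_1=pT_1p$. Define
\begin{align*}
\mathfrak k_e=\{X\in\mathfrak k:pXp=0\}.
\end{align*}
For the standard Gaussian $X$ on $\mathfrak k_e$, the matrix $pX=pX(\I-p)$ has independent entries in an adapted basis. Hence $\E[X^\dagger T_1X]=\TrN[T_1]\otimes(\I-p)$.

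Adding to $X$ an independent standard Gaussian on $\mathfrak k_e^\perp$ can only increase $\E[X^\dagger T_2X]$. The matrix $T_2^{\mathsf t}$ has $2k\times2k$ blocks of norm at most $\vartheta N$, so its norm is at most $2k\vartheta N$. Thus \eqref{eq:transpose} gives $\E[X^\dagger T_2X]\preceq\TrN[T_2]+2k\vartheta\,\I$. Altogether,
\begin{align*}
\E[X^\dagger TX]\preceq(1+2k\vartheta)\I,\qquad\Big(1-\frac{8k^2}{\vartheta N}\Big)\I_N\preceq\E[X^\dagger X]\preceq\I_N .
\end{align*}
The second estimate holds because $\E[X^\dagger X]$ equals $1-\mathrm{rank}(p)/N$ on the range of $p$ and $1-1/N$ on its complement. We obtain \eqref{eq:base} with $\omega^2=(1+2k\vartheta)^{-1}$ and $\gamma_0=2k\vartheta+8k^2/(\vartheta N)=8k^{3/2}N^{-1/2}$.

Now treat both cases together. Let $\mathfrak W'$ be the space of those $(X_e)\in\bigoplus_e\mathfrak k_e$ for which $(\omega\sqrt{\tau_e}X_e)\in\mathfrak W$. Its codimension in $\bigoplus_e\mathfrak k_e$ is at most $4k^2|\cI|$. Let $X$ and $X'$ be independent standard Gaussians on $\mathfrak W'$ and on its orthogonal complement in $\bigoplus_e\mathfrak k_e$. Put $K_e=\omega\sqrt{\tau_e}X_e$ and $K_e'=\omega\sqrt{\tau_e}X_e'$. The vector $X+X'$ is standard Gaussian on $\bigoplus_e\mathfrak k_e$, so (1) follows from \eqref{eq:base}. Moreover,
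\begin{align*}
\Delta_e=\Big(\I_N-\omega^2\E\big[(X_e+X_e')^\dagger(X_e+X_e')\big]\Big)+\omega^2\E\big[X_e'^\dagger X_e'\big].
\end{align*}
Both terms are positive semidefinite, and we may take $\gamma_e=\gamma_0+\E[\tr(X_e'^\dagger X_e')]$. By the normalization of the inner product,
\begin{align*}
\sum_e\gamma_e\leq\Big(\gamma_0+\frac{8k^2}{\beta N}\Big)|\cI|\leq\delta|\cI| .
\end{align*}
For $\beta=1$ the last step uses $N\geq64k$, which follows from $\delta<1/2$.
\end{proof}

Next we define the barriers. They depend on a clock $s\in[0,s_*]$, where $s_*=\frac12\log\frac{1-\delta}\delta$. The function $t(s)=\delta e^{2s}$ runs from $\delta$ to $1-\delta$. Put
\begin{align*}
c_\pm(s)=e^{\delta(s+2)}\big(1\pm t(s)\big),\qquad a=\frac1{c_-}-\frac1{c_+}>0,\qquad
\alpha(s)=\frac1{c_+(s)}-\frac1{c_+(0)}+\delta\int_0^s\frac{\mathrm dv}{c_-(v)} .
\end{align*}
We use the $2\times2$ matrices
\begin{gather*}
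\sigma=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\zeta=\diag\{1,-1\},\qquad\Pi=\diag\{1,0\},\\
C=\diag\{c_+,c_-\},\qquad\tilde C=\sigma C\sigma,\qquad D=\diag\{\alpha,\alpha+a\}.
\end{gather*}

\begin{lemma}[Evolution of the barriers]\label{lem:clock}
We have $C(0)\succ\I_2$, $D(0)\succeq0$ and $2\alpha(s_*)\leq-1+\eta$. Furthermore,
\begin{align}
\frac{\mathrm dC}{\mathrm ds}&=\tilde C+2a\zeta\tilde CC-(1-\delta)C,\label{eq:dC}\\
\frac{\mathrm dD}{\mathrm ds}&=a^2\tilde C-a\zeta+\delta a\Pi.\label{eq:dD}
\end{align}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:clock}]
We have $c_-(0)\geq(1+2\delta)(1-\delta)>1$ and $\alpha(0)=0$. The bound on $\alpha(s_*)$ follows from
\begin{gather*}
c_+(s_*)\geq(1+2\delta)(2-\delta)\geq2,\qquad\frac1{c_+(0)}\geq e^{-3\delta}\geq1-3\delta,\\
\int_0^{s_*}\frac{\mathrm dv}{c_-(v)}\leq\int_\delta^{1-\delta}\frac{\mathrm dt}{2t(1-t)}\leq\log\frac1\delta .
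\end{gather*}
Differentiation gives $\mathrm dC/\mathrm ds=(1+\delta)C-\tilde C$. Since $ac_+c_-=c_+-c_-$, we have $a\zeta\tilde CC=C-\tilde C$, and \eqref{eq:dC} follows. Finally, $D-C^{-1}$ is a scalar with derivative $\delta/c_-$. Hence
\begin{align*}
\frac{\mathrm dD}{\mathrm ds}=\big(C^{-2}\tilde C-C^{-1}\big)+\delta\big(c_-^{-1}\I_2-C^{-1}\big).
\end{align*}
The first bracket equals $a^2\tilde C-a\zeta$, and the second equals $a\Pi$.
\end{proof}

The next proposition is the core of the paper.

\begin{proposition}\label{prop:core}
Assume $\delta=\delta_k<1/2$. Let $\Gamma_1,\ldots,\Gamma_r\in M_k\otimes M_L\otimes M_N$ and $W\in\cB$ satisfy $\Gamma_j\succ0$ and $\cE[\Gamma_j]\preceq W$. Then there are block rotations with
\begin{align}
\sum_{j=1}^rU_j^\dagger\Gamma_j^{-1}U_j\succeq(r-1-r\eta_k)\,W^{-1}.
\end{align}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:core}]
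Replacing $\Gamma_j$ by $W^{-1/2}\Gamma_jW^{-1/2}$, we may assume $W=\I$. We introduce a separate vector $y_j$ for each summand. As the clocks advance, each block of $y_j$ is tied more and more strongly to a rotated block of a common vector $x$.

\medskip\noindent\emph{Step 1: the pencil.}
Consider vectors $\xi=(x,y_1,\ldots,y_r)$ with components in $\mathbb C^k\otimes\mathbb C^L\otimes\mathbb C^N$. Their blocks are $x_l,y_{jl}\in\mathbb C^k\otimes\mathbb C^N$. A \emph{link} is a pair $e=(j,l)$. A \emph{state} assigns to each link a clock $s_e\in[0,s_*]$ and two $N\times N$ matrices $O_e,O_e'$, which are orthogonal for $\beta=1$ and unitary for $\beta=2$. Define an isometry $V_e$ from $\mathbb C^2\otimes\mathbb C^k\otimes\mathbb C^N$ into the space of vectors $\xi$ by
\begin{align*}
V_e^\dagger\xi=\frac1{\sqrt2}\begin{bmatrix}O_e^\dagger x_l+O_e'^\dagger y_{jl}\\O_e^\dagger x_l-O_e'^\dagger y_{jl}\end{bmatrix}.
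\end{align*}
A subscript $e$ on $a$, $C$, $\tilde C$ or $D$ means evaluation at $s_e$. Put
\begin{align}
M_0=\I\oplus\Gamma_1^{-1}\oplus\cdots\oplus\Gamma_r^{-1},\qquad M=M_0+\sum_eV_eD_eV_e^\dagger .
\end{align}
When $M\succ0$, define
\begin{align}
G=M^{-1},\qquad\Phi_e=V_e^\dagger GV_e,\qquad F_e=\TrN[\Phi_e]\in M_{2k},\qquad Y_e=C_e-F_e .
\end{align}
For a set $\cI$ of links, call a state \emph{$\cI$-feasible} if $M\succ0$, if $Y_e\succ0$ for all $e\in\cI$, and if $s_e=s_*$ for all $e\notin\cI$.

The state with all $s_e=0$ and $O_e=O_e'=\I_N$ is feasible for the set of all links. Indeed, $D(0)\succeq0$ gives $M\succeq M_0\succ0$ and $G\preceq M_0^{-1}$. The matrix $\TrN[V_e^\dagger M_0^{-1}V_e]$ is unitarily equivalent to the direct sum of $\I_k$ and the $l$th block of $\cE[\Gamma_j]$. Thus $F_e\preceq\I\prec C(0)$.

It suffices to find an $\emptyset$-feasible state. Given one, let $U_j$ have the blocks $O_{(j,l)}'O_{(j,l)}^\dagger$, and take $y_j=U_jx$. Then $V_e^\dagger\xi=(\sqrt2\,O_e^\dagger x_l,0)$, so
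\begin{align*}
0\leq\xi^\dagger M\xi=\big(1+2r\alpha(s_*)\big)\|x\|^2+\sum_jx^\dagger U_j^\dagger\Gamma_j^{-1}U_jx .
\end{align*}
The proposition then follows from $2\alpha(s_*)\leq-1+\eta$.

\medskip\noindent\emph{Step 2: the potential.}
Suppose that $\cI\neq\emptyset$ and that an $\cI$-feasible state exists. We show that some $\cI$-feasible state has $s_e=s_*$ for a link $e\in\cI$. That state is feasible for $\cI\setminus\{e\}$, so this completes the proof by induction. From here on, sums over links run over $\cI$.

Fix $\kappa>2k\max_s\big(1+a(c_+-c_-)\big)$, and minimize
\begin{align}
\Psi=\tr\,G-\sum_e\log\det Y_e-\kappa\sum_es_e
\end{align}
over the $\cI$-feasible states. Since $Y_e\preceq C_e$, each of the terms is bounded below. On a sublevel set, the least eigenvalues of $M$ and of all $Y_e$, $e\in\cI$, are therefore bounded away from zero. Sublevel sets are thus compact, and a minimizer exists. Assume, for a contradiction, that it has $s_e<s_*$ for all $e\in\cI$.

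At this minimizer, put
\begin{gather}
\rho=G\Big(\I+\frac1N\sum_fV_fY_f^{-1}V_f^\dagger\Big)G,\nonumber\\
\pi_e=\tr\big(Y_e^{-1}F_e\big)+a_e\,\tr\big(\rho V_e\Pi V_e^\dagger\big)>0,\qquad\tau_e=\frac1{\pi_e}.
\label{eq:weights}
\end{gather}
For $K\in\mathfrak k^{\cI}$ and small real $z$, replace $O_e$ by $O_e\exp(zK_e)$ and $O_e'$ by $O_e'\exp(-zK_e)$. This replaces $V_e$ by $V_e\exp(z\sigma K_e)$. Dots denote derivatives at $z=0$.

Each $\dot F_e$ is a Hermitian $2k\times2k$ matrix that depends real-linearly on $K$. Hence
\begin{align*}
\mathfrak W=\{K\in\mathfrak k^{\cI}:\dot F_e=0\text{ for all }e\in\cI\}
\end{align*}
has codimension at most $4k^2|\cI|$. Let $K$ be the random element of $\mathfrak W$ given by Lemma~\ref{lem:noise}, with its $\Delta_e$ and $\gamma_e$. For a smooth function $\Theta$ of the state, define
\begin{align}
\cL\Theta=\frac12\E\big[\ddot\Theta\big]+\sum_e\tau_e\frac{\partial\Theta}{\partial s_e}.
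\end{align}
Feasibility persists for small $z$, and every clock in $\cI$ can be increased. Minimality therefore gives
\begin{align}
\cL\Psi\geq0 .
\label{eq:minimal}
\end{align}

\medskip\noindent\emph{Step 3: the resolvent and its block traces.}
We have $\dot V_e=V_e\sigma K_e$ and $\ddot V_e=-V_eK_e^\dagger K_e$. Since $K_e^\dagger=-K_e$ and $D-\sigma D\sigma=-a\zeta$, we get
\begin{align}
\dot M=-\sum_ea_eV_e\sigma K_e\zeta V_e^\dagger,\qquad\frac12\ddot M=\sum_ea_eV_e\zeta K_e^\dagger K_eV_e^\dagger .
\label{eq:Mdots}
\end{align}
For deterministic matrices $T_e$ of compatible size, let $B(K)=\sum_eV_e\sigma K_eT_e$. By the independence of $K$ and $K'$ and by Lemma~\ref{lem:noise}(1),
\begin{align}
\E\big[B(K)^\dagger GB(K)\big]\preceq\E\big[B(\hat K)^\dagger GB(\hat K)\big]\preceq\sum_e\tau_eT_e^\dagger\tilde C_eT_e .
\label{eq:quad}
\end{align}

First consider $G$. We have
\begin{align*}
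\frac12\ddot G=(\dot MG)^\dagger G(\dot MG)-\frac12G\ddot MG,\qquad
\frac{\partial G}{\partial s_e}=-GV_e\frac{\mathrm dD_e}{\mathrm ds}V_e^\dagger G .
\end{align*}
Apply \eqref{eq:quad} with $T_e=a_e\zeta V_e^\dagger G$, and use Lemma~\ref{lem:noise}(2). This gives
\begin{align}
\cL G\preceq G\,\Xi\,G,\qquad
\Xi=\sum_e\tau_eV_e\Big(a_e^2\tilde C_e-a_e\zeta\otimes(\I_N-\Delta_e)-\frac{\mathrm dD_e}{\mathrm ds}\Big)V_e^\dagger .
\label{eq:LG}
\end{align}
By \eqref{eq:dD}, the bracket equals $a_e(\zeta\otimes\Delta_e-\delta\Pi)$. Since $0\preceq\Delta_e\preceq\gamma_e\I_N$, we have $\zeta\otimes\Delta_e\preceq\gamma_e\Pi$. Thus
\begin{align}
\Xi\preceq\sum_e\tau_e(\gamma_e-\delta)\,a_eV_e\Pi V_e^\dagger .
\label{eq:Xi}
\end{align}

Next fix $f\in\cI$. Differentiating $\Phi_f=V_f^\dagger GV_f$ twice gives
\begin{align}
\frac12\ddot\Phi_f={}&\big(\dot V_f-\dot MGV_f\big)^\dagger G\big(\dot V_f-\dot MGV_f\big)\nonumber\\
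&-\frac12\big(K_f^\dagger K_f\Phi_f+\Phi_fK_f^\dagger K_f\big)-\frac12V_f^\dagger G\ddot MGV_f .
\label{eq:Phidots}
\end{align}
By \eqref{eq:Mdots}, the first term has the form in \eqref{eq:quad} with $T_e=\mathbf 1_{\{e=f\}}\I+a_e\zeta V_e^\dagger GV_f$. Its expectation is therefore at most
\begin{align*}
\tau_f\big(\tilde C_f+a_f\zeta\tilde C_f\Phi_f+a_f\Phi_f\tilde C_f\zeta\big)+V_f^\dagger G\Big(\sum_e\tau_ea_e^2V_e\tilde C_eV_e^\dagger\Big)GV_f .
\end{align*}
For the second term, $\TrN$ is cyclic for matrices that act on the last factor only. Applying this to $(\gamma_f\I_N-\Delta_f)^{1/2}$ gives $\TrN[\Delta_f\Phi_f]=\TrN[\Phi_f\Delta_f]\preceq\gamma_fF_f$. Now apply $\E$ and $\TrN$ to \eqref{eq:Phidots}, and add the clock derivatives. The result is
\begin{align*}
\cL F_f\preceq\tau_f\big(\tilde C_f+a_f\zeta\tilde C_fF_f+a_fF_f\tilde C_f\zeta-(1-\gamma_f)F_f\big)+\TrN\big[V_f^\dagger G\,\Xi\,GV_f\big].
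\end{align*}
Subtracting $\cL C_f=\tau_f\,\mathrm dC_f/\mathrm ds$ and using \eqref{eq:dC}, we obtain
\begin{align}
-\cL Y_f\preceq{}&\tau_f\big((1-\delta)Y_f-a_f\zeta\tilde C_fY_f-a_fY_f\tilde C_f\zeta+(\gamma_f-\delta)F_f\big)\nonumber\\
&+\TrN\big[V_f^\dagger G\,\Xi\,GV_f\big].
\label{eq:LY}
\end{align}

\medskip\noindent\emph{Step 4: the contradiction.}
Since $K\in\mathfrak W$, we have $\dot Y_f=0$. The second derivative of $\log\det Y_f$ thus has no quadratic term, and
\begin{align*}
\cL(-\log\det Y_f)=-\tr\big(Y_f^{-1}\cL Y_f\big).
\end{align*}
This is the only place where the linear constraints are used. Multiplied by $Y_f^{-1}$, the first three terms in the bracket of \eqref{eq:LY} have total trace
\begin{align*}
2k(1-\delta)+2ka_f\big(c_+(s_f)-c_-(s_f)\big)<\kappa .
\end{align*}
Adding \eqref{eq:LG} and recalling the definition of $\rho$ gives
\begin{align*}
\cL\Psi<\sum_f\tau_f(\gamma_f-\delta)\,\tr\big(Y_f^{-1}F_f\big)+\tr(\rho\,\Xi).
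\end{align*}
By \eqref{eq:Xi} and \eqref{eq:weights}, the right side is at most
\begin{align*}
\sum_e\tau_e\pi_e(\gamma_e-\delta)=\sum_e(\gamma_e-\delta)\leq0 .
\end{align*}
This contradicts \eqref{eq:minimal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
For (1), put $S_j=R_{Z_j}(W)+W^{-1}$ and $\Gamma_j=(S_j-Z_j)^{-1}$. Then $\cE[\Gamma_j]=W$. Since $S_j$ commutes with block rotations, Proposition~\ref{prop:core} gives
\begin{align*}
\sum_jS_j-\sum_jU_j^\dagger Z_jU_j\succeq(r-1-r\eta)W^{-1},
\end{align*}
which is \eqref{eq:Rineq}.

For (2), take $\lambda>\lmax(h)$ and $W=\cE[(\lambda-h)^{-1}]$. By Property~\ref{prp:add}, the right side of \eqref{eq:Rineq} is at most $\lambda+r\eta\|\lambda-h\|$. Let $\lambda\downarrow\lmax(h)$ and use the compactness of the group of block rotations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We first reduce to $m=1$. Let $c>0$ bound the norms of all $P_i$ on tuples of contractions. Adjoin the scalar contractions $B_i=c^{-1}\lmax(P_i(u,A))\,\I$ to the constant matrices, and consider
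\begin{align*}
P=\bigoplus_{i=1}^m\Big(P_i-\frac c2\big(B_i+B_i^\dagger\big)\Big).
\end{align*}
As a polynomial in the enlarged list of variables, $P$ does not depend on $A$, $L$ or $N$. In the free model its largest spectral value is zero. The statement for $P$ therefore implies the statement for all $P_i$.

Every square contraction is the average of two unitaries. Indeed, if $A=V|A|$ with $V$ unitary, take $V(|A|\pm\mathrm i\sqrt{\I-|A|^2})$. After doubling the number of constants, we may assume that they are all unitary. By Property~\ref{prp:lin}, it then suffices to treat
\begin{align*}
\Lambda(U)=Z_0+\sum_{j=1}^d\big(b_j\otimes U_j+b_j^\dagger\otimes U_j^\dagger\big).
\end{align*}
Here $Z_0\in M_k\otimes M_L\otimes M_N$ is self-adjoint and $b_j\in M_k$. The numbers $k$, $\|Z_0\|$ and $\|b_j\|$ are bounded in terms of the original polynomials. We may assume $\delta_k<1/2$, since the finitely many other values of $N$ are covered by enlarging $C$.

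Let $\Omega$ be the block rotation whose blocks all equal the cyclic shift of $\mathbb R^N$. Put $Z_j=b_j\otimes\Omega+b_j^\dagger\otimes\Omega^\dagger$ for $j\geq1$, and $h=\sum_{j=0}^du_j^\dagger Z_ju_j$. Let $X_0,\ldots,X_d$ be the block rotations that Theorem~\ref{thm:sum}(2) provides for $Z_0,\ldots,Z_d$. Define
\begin{align*}
U_j=X_0X_j^\dagger\,\Omega\,X_jX_0^\dagger,\qquad w_j=u_0u_j^\dagger\,\Omega\,u_ju_0^\dagger .
\end{align*}
Each $U_j$ is a block rotation. The operators $\Lambda(U)$ and $\Lambda(w)$ are unitarily equivalent to $\sum_jX_j^\dagger Z_jX_j$ and $h$, respectively. Hence
\begin{align}
\lmax(\Lambda(U))\leq\lmax(\Lambda(w))+2(d+1)\eta_k\|h\| .
\label{eq:UW}
\end{align}

It remains to compare $w$ with $u$. The elements $u_{jl}u_{0l}^\dagger$, $j\geq1$, are free Haar unitaries, free from $M_N$. Thus the blocks $w_{jl}$ are free from each other and from $M_N$, and each is uniformly distributed on the $N$th roots of unity. Let $\psi$ round a point of the unit circle to a nearest such root. Then $(M_N,(w_{jl}))$ and $(M_N,(\psi(u_{jl})))$ have the same joint $*$-distribution. Since $\varphi$ is faithful, $\Lambda(w)$ and $\Lambda(\psi(u))$ have the same spectrum. Finally, $\|\psi(u_j)-u_j\|\leq\pi/N$, so
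\begin{align*}
\lmax(\Lambda(w))\leq\lmax(\Lambda(u))+\frac{2\pi}N\sum_j\|b_j\| .
\end{align*}
Together with \eqref{eq:UW} and \eqref{eq:delta}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Assume $\epsilon\leq1$, and let $c>0$ bound the norm of $P$ on tuples of contractions. Let $\mathcal T$ be a finite $\epsilon/3$-net of $[-c,c]$, and choose $n$ with $6c/\sqrt n\leq\epsilon/2$. Put $B=\cE[P(u,A)]$. The entries of $B/c$ with respect to the coefficient algebra are contractions in $\mathcal D_L$, and we adjoin them to the constants. We also adjoin $n$ further rotations. Apply Theorem~\ref{thm:poly} to the polynomials
\begin{align*}
-(P-\lambda)^2\quad(\lambda\in\mathcal T)\qquad\text{and}\qquad\pm\bar P,\quad\text{where }\bar P=\frac1n\sum_{i=1}^nU_{d+i}^\dagger\Big(P-\frac{B+B^\dagger}2\Big)U_{d+i}.
\end{align*}
This family depends only on $P$ and $\epsilon$. For $N\geq N_0(P,\epsilon)$, the error in Theorem~\ref{thm:poly} is thus at most $\epsilon^2/9$.

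Let $\mu$ be an eigenvalue of $P(U,A)$, and choose $\lambda\in\mathcal T$ with $|\mu-\lambda|\leq\epsilon/3$. Then
\begin{align*}
-\frac{\epsilon^2}9\leq\lmax\big(-(P(U,A)-\lambda)^2\big)\leq-\mathrm{dist}\big(\lambda,\spec\,P(u,A)\big)^2+\frac{\epsilon^2}9 .
\end{align*}
So $\mu$ lies within $(1+\sqrt2)\epsilon/3<\epsilon$ of $\spec\,P(u,A)$.

In the free model, the summands of $\bar P$ are centered. They are free over $\cB$ by Property~\ref{prp:free}, applied to the algebra $\mathcal N$ generated by $M_N$ and the $u_{jl}$ with $1\leq j\leq d$. By \eqref{eq:junge}, the free value of $\|\bar P\|$ is at most $6c/\sqrt n\leq\epsilon/2$. Hence $\|\bar P(U,A)\|\leq\epsilon$. Conjugation by block rotations preserves $\cE$, so $\cE[\bar P(U,A)]=\cE[P(U,A)]-B$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:paving}]
For (1), put $\lambda=\sqrt{n-1}>1$ and $w=\lambda/(\lambda^2-1)$. For a self-adjoint contraction $Z$ we have $(\lambda-Z)^{-1}\preceq(\lambda+Z)/(\lambda^2-1)$. Thus $\cE[(\lambda\mp Z_i)^{-1}]\preceq w\I$. Let $p_1,\ldots,p_n\in M_N$ be coordinate projections of rank $N/n$ with sum $\I_N$. For $0<\epsilon<1$, form the direct sums over the $k=2nq$ triples $(\pm,i,a)$
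\begin{align*}
\Gamma_1=\bigoplus(\lambda\mp Z_i)^{-1},\qquad
\Gamma_2=\bigoplus w\,\I_L\otimes\big((n-(n-1)\epsilon)p_a+\epsilon(\I_N-p_a)\big).
\end{align*}
Both have expectation at most $w\I$. Proposition~\ref{prop:core} with $r=2$ gives a block rotation $U=U_2U_1^\dagger$ such that $\Gamma_1^{-1}+U^\dagger\Gamma_2^{-1}U\succeq(1-2\eta_k)w^{-1}\I$. Compress each direct summand to the range of $Q_a=U^\dagger(\I_L\otimes p_a)U$. Then let $\epsilon\downarrow0$ along a sequence for which $U$ converges. We obtain
\begin{align*}
\pm Q_aZ_iQ_a\preceq\Big(\lambda-\frac{1-1/n}w+\frac{2\eta_k}w\Big)Q_a .
\end{align*}
Since $1/w=(n-2)/\sqrt{n-1}\leq\sqrt n$, this is the stated bound.

For (2), put $b=2\sqrt{n-1}/n$ and assume $\epsilon<b$. Let $m=LN$ tend to infinity with $L$ a multiple of $2n$. Let $Z'=OJO^\dagger$, where $J\in M_m$ is a self-adjoint unitary of trace zero and $O$ is Haar-distributed on the full unitary group. Fix a projection $Q$ of rank $m/n$. By asymptotic freeness \cite[Chapter 5]{AGZ}, the eigenvalue distribution of $Z'$ compressed to the range of $Q$ converges to a rescaled Kesten--McKay law with support $[-b,b]$.

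Let $g(x)=\max\{0,x-b+\epsilon/4\}$. The mean of $\frac1m\tr\,g(QZ'Q)$ does not depend on $Q$ and has a positive limit. This random variable is a $2m^{-1/2}$-Lipschitz function of $O$ in the Frobenius norm. By concentration on the unitary group \cite[Section 4.4]{AGZ}, it is positive outside an event of probability $e^{-c'm^2}$ for large $m$, where $c'=c'(n,\epsilon)>0$.

The block-diagonal projections of rank $m/n$ have an $\epsilon/8$-net in operator norm of size at most $e^{C'L}$, where $C'=C'(N,\epsilon)$. By a union bound, with probability tending to one, all of them satisfy $\|QZ'Q\|\geq b-\epsilon/2$. Every block partition into $n$ parts has a member that dominates such a projection. The same concentration inequality, applied to the diagonal entries of $Z'$, shows that $\|\cE[Z']\|\to0$ in probability. Thus
\begin{align*}
Z=\frac{Z'-\cE[Z']}{1+\|\cE[Z']\|}
\end{align*}
has the required properties with probability tending to one.
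\end{proof}

\end{document}
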